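# On the Optimal Estimation of the Covariance of the Gravitational-Wave Angular Power Spectrum for Arbitrary Fisher Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The covariance of the estimated angular power spectrum of the stochastic gravitational-wave background depends on the unknown sky. Zhang et al. introduced a plug-in estimator of this covariance, together with a consistency theorem. Here, the smallest relative error attainable by any estimator, simultaneously over frequency bands and time segments, is determined up to absolute constants. The result holds for all positive definite Fisher matrices and all numbers of multipoles, bands, and segments. It yields necessary and sufficient conditions for uniform consistency, as well as sharp rates. A bias-corrected estimator is uniformly consistent whenever any estimator is, and it is asymptotically minimax with the exact constant whenever the plug-in estimator is uniformly consistent. The effect of covariance estimation on the partial sums used in goodness-of-fit testing is also bounded.

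## I. Introduction

Models for the anisotropy of the stochastic gravitational-wave background (SGWB) are compared with data through the angular power spectrum [3]. Zhang et al. [1] and Algeri et al. [2] treat this comparison as a regression problem and apply the distribution-free test of Khmaladze [4]. Their procedure first spheres the spectrum measured in each band $b$ and segment $s$. The covariance matrix $\Sigma_{b,s}$ needed for this step depends on the sky and must be estimated.

Theorem 3 of [1] addresses this problem for a fixed number of multipoles and bands. It states that $\Sigma_{b,s}$ and its plug-in estimator $\hat\Sigma_{b,s}$ are positive definite. It also states that, if the Fisher matrices satisfy
$$\|\Gamma_{b,s}^{-1}\|_{\rm op}\le\zeta\quad\text{for all }b,s,\tag{1}$$
then each $\hat\Sigma_{b,s}$ is consistent as the number of segments grows, and
$$\max_{b,s}\|\hat\Sigma_{b,s}^{-1}-\Sigma_{b,s}^{-1}\|_{\rm op}\xrightarrow{\mathbb P}0.\tag{2}$$
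The theorem gives no rate, converse, or optimality statement. Moreover, the proof of Eq. (2) uses a uniform lower bound on eigenvalues that does not follow from Eq. (1), and Eq. (2) can fail without it (Sec. III C). Floden, Granados, and Mandic [5] have since used the same plug-in construction for dirty maps, but no sharper theorem appears to be available.

The present paper replaces the consistency statement with matching finite-sample upper and lower bounds that require nothing of the Fisher matrices beyond positive definiteness.

Several ingredients have precedents. Tan et al. [6] subtract the noise bias from signal–noise error bars in 21 cm cosmology. Optimal estimation of quadratic and smooth functionals of a Gaussian mean is studied by Donoho and Nussbaum [7] and by Koltchinskii and Zhilova [8]. Those two works treat one real-valued functional, whereas a family of matrices must be controlled here in relative operator norm. The upper bound below uses decoupling followed by a self-bounding inequality, as in Krahmer, Mendelson, and Rauhut [9]. The lower bound uses the classical device of a Gaussian prior. The main point is that both lead to the same quantity.

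Sec. II fixes the model. Sec. III presents the minimax theorem, evaluates the rates, and compares them with [1]. Sec. IV applies the analysis to sphering, and Sec. V concludes. Proofs are collected in the appendices.

## II. Spherical Harmonic Estimators and Their Covariance

Consider multipoles $\ell=1,\dots,L$, bands $b=1,\dots,B$, and segments $s=1,\dots,S$. Each map has $d=L(L+2)$ coefficients. As in [1], the clean maps are independent circular complex Gaussian vectors,
$$x_{b,s}\sim\mathcal{CN}(a_b,C_{b,s}),\qquad C_{b,s}=\Gamma_{b,s}^{-1}.$$
The sky $a=(a_b)_b$ is deterministic and unknown. The known positive definite matrices $(\Gamma_{b,s})$ form the *design*. The symbols $\lesssim$, $\gtrsim$, and $\asymp$ hide absolute constants only, and $\preceq$ is the positive semidefinite order.

Let $P_\ell$ project onto multipole $\ell$, and put $Q_u=\sum_\ell u_\ell P_\ell/(2\ell+1)$ for $u\in\mathbb R^L$. The spectrum estimator $\hat A_{b,s}\in\mathbb R^L$ is defined by
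$$u^T\hat A_{b,s}=x_{b,s}^\dagger Q_ux_{b,s}-\operatorname{tr}(Q_uC_{b,s}).$$
By Proposition 1 of [1], its covariance $\Sigma_{b,s}=\Sigma_{b,s}(a)$ satisfies
$$u^T\Sigma_{b,s}(a)u=\operatorname{tr}(Q_uC_{b,s}Q_uC_{b,s})+2a_b^\dagger Q_uC_{b,s}Q_ua_b.\tag{3}$$
Both terms are squared norms, and the first vanishes only at $u=0$. Hence $\Sigma_{b,s}(a)\succeq\Sigma_{b,s}(0)\succ0$.

The pooled map is
$$\hat a_b=V_b\sum_s\Gamma_{b,s}x_{b,s},\qquad V_b=\Big(\sum_s\Gamma_{b,s}\Big)^{-1},$$
with error $\delta_b=\hat a_b-a_b\sim\mathcal{CN}(0,V_b)$. The *leverage* $h_{b,s}=\|\Gamma_{b,s}^{1/2}V_b\Gamma_{b,s}^{1/2}\|_{\rm op}$ is the smallest number for which $V_b\preceq h_{b,s}C_{b,s}$. It satisfies $h_{b,s}\le1$ and, by taking traces, $\sum_sh_{b,s}\le d$. Write $h=\max_{b,s}h_{b,s}$.

The plug-in estimator is $\hat\Sigma_{b,s}=\Sigma_{b,s}(\hat a)$. Its bias $\Delta_{b,s}$ and the *corrected estimator* are given by
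$$u^T\Delta_{b,s}u=2\operatorname{tr}(Q_uC_{b,s}Q_uV_b),\qquad\tilde\Sigma_{b,s}=\hat\Sigma_{b,s}-\Delta_{b,s}.$$

## III. Statistical Results

### A. Optimal covariance estimation

For an estimator $\Sigma^*=(\Sigma^*_{b,s})$ consisting of symmetric matrices, define
$$\mathcal L(\Sigma^*,a)=\max_{b,s}\big\|\Sigma_{b,s}^{-1/2}\Sigma^*_{b,s}\Sigma_{b,s}^{-1/2}-I\big\|_{\rm op},\qquad R(\Sigma^*)=\sup_a\mathbb E_a\mathcal L(\Sigma^*,a).$$
The minimax risk is $R_*=\inf_{\Sigma^*}R(\Sigma^*)$. This loss does not depend on the units of the maps. It also controls inverses: when $\mathcal L<1$,
$$\big\|\Sigma_{b,s}^{1/2}(\Sigma^*_{b,s})^{-1}\Sigma_{b,s}^{1/2}-I\big\|_{\rm op}\le\frac{\mathcal L}{1-\mathcal L}.\tag{4}$$
Along a sequence of designs, an estimator is called *uniformly consistent* if $\sup_a\mathbb P_a(\mathcal L>\varepsilon)\to0$ for every $\varepsilon>0$.

Two numbers attached to the design govern the problem. The first is the largest relative bias,
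$$\beta=\max_{b,s}\sup_{u\ne0}\frac{u^T\Delta_{b,s}u}{u^T\Sigma_{b,s}(0)u}\le2h\le2.$$
The second measures the part of the error that is linear in $\delta$:
$$\Lambda=\sup_a\mathbb E\max_{b,s}\sup_{u\ne0}\frac{4\,|\operatorname{Re}(a_b^\dagger Q_uC_{b,s}Q_u\delta_b)|}{u^T\Sigma_{b,s}(a)u}.\tag{5}$$

**Theorem 1.** *Let $L,B,S$ and the design be arbitrary, and put $\omega=\sqrt\beta+2\Lambda$.*

1. *The minimax risk satisfies*
$$\tfrac1{71}\min(1,\Lambda)\le R_*\le5\min(1,\Lambda).$$
*Moreover, for an absolute constant $c>0$, every estimator has $\sup_a\mathbb P_a\{\mathcal L\ge c\min(1,\Lambda)\}\ge1/40$.*

2. *The corrected estimator satisfies*
$$(1-5\omega^{2/3})\Lambda\le R_*\le R(\tilde\Sigma)\le(1+2\omega)\Lambda.$$

3. *The plug-in estimator satisfies*
$$\max(\Lambda,\beta)\le R(\hat\Sigma)\le\beta+(1+2\omega)\Lambda.$$
*If $w=\mathbb E_0\mathcal L(\hat\Sigma,0)$ is its risk on pure noise, then also $w\le R(\hat\Sigma)\le w+\sqrt w$.*

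4. *Along any sequence of designs, with $L,B,S$ free to vary, a uniformly consistent estimator exists if and only if $\Lambda\to0$. In that case $\tilde\Sigma$ is one. The plug-in estimator is uniformly consistent if and only if $\Lambda\to0$ and $\beta\to0$.*

The proof is in Appendix A. By statements 2 and 4, whenever the plug-in estimator is uniformly consistent,
$$R(\tilde\Sigma)\sim R_*\sim\Lambda.$$
The last part of statement 3 shows that a noise-only simulation bounds the plug-in risk for every sky.

If $\beta<1$, then $\tilde\Sigma_{b,s}\succeq(1-\beta)\Sigma_{b,s}(0)\succ0$. In general, any $\tilde\Sigma_{b,s}$ that is not positive definite can be replaced by $\Sigma_{b,s}(0)$. This exchanges a relative error of at least one for an error below one, so the upper bounds are preserved.

### B. Explicit rates

Set $J=L+\log B+\min(\log S,d)$. The next theorem is proved in Appendix B.

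**Theorem 2.**

1. *Every design satisfies $\sqrt{\beta/d}\lesssim\Lambda\lesssim\sqrt{\beta J}$.*

2. *For all $L,B,S$, the supremum of $R_*$ over designs with $h\le2/S$ is $\asymp\min(1,\sqrt{J/S})$.*

3. *Suppose $D_b\preceq C_{b,s}\preceq\kappa D_b$ for all $b,s$, where each $D_b$ is a positive combination of the $P_\ell$. Then $\beta\le2\kappa/S$ and*
$$\sqrt{\frac{\log(2B)}{\kappa S}}\lesssim\Lambda\lesssim\kappa\sqrt{\frac{\log(2B)}S}.$$

4. *Suppose $\Gamma_{b,s}=\sum_\ell\gamma_{b,s,\ell}P_\ell$, and let $\rho_{b,\ell}=\max_s\gamma_{b,s,\ell}/\sum_s\gamma_{b,s,\ell}$. With independent standard normal variables $z_{b,\ell}$,*
$$\beta=2\max_{b,\ell}\rho_{b,\ell},\qquad\Lambda=\mathbb E\max_{b,\ell}\sqrt{\frac{\rho_{b,\ell}}{2\ell+1}}\,|z_{b,\ell}|.$$

Thus uniform consistency is achievable for all designs with $h\le2/S$ exactly when $L+\log B=o(S)$, although each map has about $L^2$ unknown coefficients. For bounded $\kappa$, the rate does not depend on $L$ at all.

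### C. Comparison with the earlier consistency theorem

**Fixed dimensions.** For fixed $L$ and $B$, Theorems 1 and 2 show that the minimax and plug-in risks are both of order $\sqrt\beta$, with constants depending on $L$ and $B$. The exact condition for uniform consistency is therefore $\beta\to0$.

To recover Eq. (2), assume Eq. (1) and let $\lambda_S=\min_{b,s}\lambda_{\min}(\Sigma_{b,s}(0))$, which is at most $\zeta^2$. Since $V_b\preceq(\zeta/S)I$ and $\operatorname{tr}Q_u^2\le|u|^2/3$, one has $\beta\le\zeta^2/(S\lambda_S)$. If $S\lambda_S^3\to\infty$, Eq. (4) gives
$$\max_{b,s}\|\hat\Sigma_{b,s}^{-1}-\Sigma_{b,s}^{-1}\|_{\rm op}=O_p\big((S\lambda_S^3)^{-1/2}\big),$$
uniformly over skies. The argument in [1] takes $\lambda_S$ to be bounded away from zero. In that case the rate is $S^{-1/2}$.

**Eq. (1) alone does not imply Eq. (2).** Take $L=B=1$ and $\Gamma_s=sI$. Then $V=2I/[S(S+1)]$ and $\Sigma_S(a)^{-1}=9S/(3/S+2|a|^2)$, so
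$$\Sigma_S^{-1}-\hat\Sigma_S^{-1}=\frac{18S\,(|\hat a|^2-|a|^2)}{(3/S+2|a|^2)(3/S+2|\hat a|^2)}.$$
This converges in law to $\mathcal N(0,81/|a|^6)$ for $a\ne0$ and diverges in probability for $a=0$. Hence Eq. (2) fails for every sky. The relative loss still tends to zero, because $\beta=4/(S+1)$.

**The correction can restore consistency.** In statement 4 of Theorem 2, take $B=1$, $S\ge2$, and all $\gamma_{1,s,\ell}=1$ except $\gamma_{1,1,L}=S-1$. Eq. (1) holds, while $\beta=1$ and $\Lambda\lesssim S^{-1/2}+L^{-1/2}$. As $L,S\to\infty$, the corrected estimator is uniformly consistent and the plug-in estimator is not.

## IV. Sphering with an Estimated Covariance

The tests in [1] are built on partial sums of the sphered errors. Their exact and estimated versions are
$$\epsilon_{b,s}=\Sigma_{b,s}^{-1/2}(\hat A_{b,s}-\mathbb E\hat A_{b,s}),\qquad\check\epsilon_{b,s}=\hat\Sigma_{b,s}^{-1/2}(\hat A_{b,s}-\mathbb E\hat A_{b,s}).$$
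Stack these blocks in any fixed order to obtain vectors of length $N=LBS$. The largest difference between the two partial-sum processes is
$$M_N=\frac1{\sqrt N}\max_{k\le N}\Big|\sum_{i\le k}(\check\epsilon_i-\epsilon_i)\Big|.$$
Consistency alone does not control $M_N$, because $\hat\Sigma_{b,s}$ and $\hat A_{b,s}$ come from the same data. Let $\bar h$ be the average of the $h_{b,s}$.

**Theorem 3.**

1. *For every design and every sky,*
$$\mathbb EM_N\le9\sqrt{L\bar h}+6L\bar h\sqrt{BS}\le15\,Ld\sqrt{B/S}.$$

2. *Let $L=1$, $\Gamma_{b,s}=I$, and $|a_b|^2=3$. If $S\to\infty$ and $B/S\to\varrho\in(0,\infty)$, then $\hat\Sigma$ is uniformly consistent, but*
$$\frac1{\sqrt N}\sum_{i\le N}(\check\epsilon_i-\epsilon_i)\xrightarrow{\mathbb P}-\tfrac29\sqrt\varrho.$$

3. *Divide the segments into two nonempty groups, and compute each $\hat\Sigma_{b,s}$ from the pooled map of the group not containing $s$. Define $\bar h'$ as $\bar h$, with the covariance of that map in place of $V_b$. Then $\mathbb EM_N\le12\sqrt{L\bar h'}$.*

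The proof is in Appendix C. For fixed $L$ and $B=o(S)$, estimating the covariance has a negligible effect on this process for every design, even when no uniformly consistent estimator exists.

Statement 2 shows that the restriction on $B$ is sharp. It is an incidental-parameter effect of the kind found by Neyman and Scott [10]. Statement 3 removes it by the standard device of sample splitting [11]. For example, under the hypothesis of statement 3 of Theorem 2, groups of sizes $\lfloor S/2\rfloor$ and $\lceil S/2\rceil$ give $\mathbb EM_N\lesssim\sqrt{\kappa L/S}$ for every $B$.

## V. Summary and Discussion

The difficulty of estimating the covariance of the SGWB angular power spectrum is measured by $\Lambda$, whatever the Fisher matrices. The plug-in estimator incurs an additional error $\beta$, which a deterministic correction removes. This gives exact consistency conditions and optimal rates, including when the angular and frequency resolutions grow.

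As in Theorem 3 of [1], the maps are Gaussian and the Fisher matrices are known. The exact minimax constant is obtained when $\Lambda$ and $\beta$ both vanish. Otherwise, the risk is determined up to absolute factors. Theorem 3 concerns the sphering step, and the subsequent fitting of model parameters and the Khmaladze transformation are not analyzed here.

## Appendix A: The minimax risk for a family of quadratic forms

This appendix proves Theorem 1 by way of a change of coordinates and two lemmas.

Let $\theta$, $y$, and $\xi$ list the real and imaginary parts of $\sqrt2V_b^{-1/2}a_b$, $\sqrt2V_b^{-1/2}\hat a_b$, and $\sqrt2V_b^{-1/2}\delta_b$, respectively, over all bands. Then $y=\theta+\xi$ with $\xi\sim\mathcal N(0,I_{2dB})$, and $y$ is sufficient for $\theta$.

Let $t=(b,s,u)$ range over the compact set on which $u^T\Sigma_{b,s}(0)u=1$. By Eq. (3),
$$u^T\Sigma_{b,s}(a)u=g_t(\theta):=1+\theta^TK_t\theta,$$
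where $K_t\succeq0$ acts only on the $2d$ coordinates of band $b$, and $\operatorname{tr}K_t=u^T\Delta_{b,s}u$. Writing $g_t^*=u^T\Sigma^*_{b,s}u$, one has
$$\mathcal L=\sup_t\frac{|g_t^*-g_t(\theta)|}{g_t(\theta)},\qquad\beta=\sup_t\operatorname{tr}K_t,\qquad\Lambda=\sup_\theta\Lambda(\theta),$$
where $\Lambda(\theta)=\mathbb E\sup_t|2\theta^TK_t\xi|/g_t(\theta)$.

Put
$$W(\xi)=\sup_t\xi^TK_t\xi,\qquad Z=\sup_t|\xi^TK_t\xi-\operatorname{tr}K_t|,$$
so that $w=\mathbb EW(\xi)\in(0,\infty)$. The Cauchy–Schwarz inequality and $2r\le1+r^2$ give
$$\frac{|2\theta^TK_t\xi|}{g_t(\theta)}\le(\xi^TK_t\xi)^{1/2},\qquad\text{hence}\quad\Lambda\le\sqrt w.\tag{A1}$$

**Lemma 1.** *One has $w\le\omega^2$. Moreover, for independent standard Gaussian vectors $\eta,\eta'$,*
$$\mathbb EZ\le\mathbb E\sup_t|2\eta^TK_t\eta'|\le2\Lambda\omega.$$

*Proof.* Let $\xi'$ be an independent copy of $\xi$. Jensen's inequality gives
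$$\mathbb EZ\le\mathbb E\sup_t|\xi^TK_t\xi-\xi'^TK_t\xi'|.$$
Taking $\eta=(\xi+\xi')/\sqrt2$ and $\eta'=(\xi-\xi')/\sqrt2$ yields the first displayed inequality of the lemma.

Next, condition on $\eta$ and apply the definition of $\Lambda$ at $\theta=\tau\eta$, with $\tau>0$:
$$\tau\,\mathbb E_{\eta'}\sup_t|2\eta^TK_t\eta'|\le\Lambda\sup_tg_t(\tau\eta)=\Lambda\{1+\tau^2W(\eta)\}.$$
Averaging over $\eta$ and choosing $\tau=w^{-1/2}$ gives $\mathbb E\sup_t|2\eta^TK_t\eta'|\le2\Lambda\sqrt w$. Consequently,
$$w\le\beta+\mathbb EZ\le\beta+2\Lambda\sqrt w.$$
It follows that $\sqrt w\le\Lambda+\sqrt{\Lambda^2+\beta}\le\omega$, which proves the remaining claims. ∎

**Lemma 2.** *For $\tau>0$, let $\sigma=\tau/\sqrt{1+\tau^2}$. Then*
$$R_*\ge\sigma\Lambda(1-5\tau\omega).$$
*If $\tau=1/(400\omega)$, every estimator satisfies $\sup_\theta\mathbb P_\theta\{\mathcal L\ge\sigma\Lambda/(8e)\}\ge1/40$.*

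*Proof.* Fix $\theta_0$ and give $\theta$ the prior $\mathcal N(\theta_0,\tau^2I)$. The posterior is $\mathcal N(\mu,\sigma^2I)$, with $\mu=\theta_0+\sigma^2(y-\theta_0)$. Therefore
$$\mu=\theta_0+\tau\sigma\eta,\qquad\theta=\mu+\sigma\eta',$$
where $\eta$ and $\eta'$ are standard Gaussian, $\eta$ is a function of the data, and $\eta'$ is independent of the data.

Set $\theta_\pm=\mu\pm\sigma\eta'$. Let $\mathcal L_\pm$ be the losses of a given estimator relative to $\theta_\pm$. By the symmetry of $\eta'$, both have the law of the loss under the prior. Define
$$T=\max_\pm W(\theta_\pm-\theta_0)^{1/2},\qquad Y_0=\sup_t\frac{|2\theta_0^TK_t\eta'|}{g_t(\theta_0)},\qquad Y_1=\tau\sigma\sup_t|2\eta^TK_t\eta'|.$$

The function $r\mapsto\log(1+r^2)$ is 1-Lipschitz, so $g_t(\theta_\pm)\le e^Tg_t(\theta_0)$. Also, $g_t(\theta_+)-g_t(\theta_-)=4\sigma\mu^TK_t\eta'$. The triangle inequality and $g_t(\theta_0)\ge1$ now give
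$$\frac{\mathcal L_++\mathcal L_-}2\ge e^{-T}\sup_t\frac{|g_t(\theta_+)-g_t(\theta_-)|}{2g_t(\theta_0)}\ge\sigma e^{-T}(Y_0-Y_1).\tag{A2}$$

Both $\theta_\pm-\theta_0$ are $\mathcal N(0,\tau^2I)$. Lemma 1 thus implies
$$\mathbb ET^2\le2\tau^2\omega^2,\qquad\mathbb EY_1\le2\tau\omega\Lambda.$$
The variable $Y_0$ has mean $\Lambda(\theta_0)$ and has the form $\sup_t|c_t^T\eta'|$. The Gaussian Poincaré inequality [12] bounds its variance by $\sup_t|c_t|^2$, whereas $\mathbb EY_0\ge\sqrt{2/\pi}\sup_t|c_t|$. Hence
$$\mathbb EY_0^2\le(1+\pi/2)\Lambda(\theta_0)^2.$$
By Cauchy–Schwarz, $\mathbb E(TY_0)\le3\tau\omega\Lambda$.

Since $e^{-T}(Y_0-Y_1)\ge Y_0-TY_0-Y_1$, Eq. (A2) bounds the Bayes risk below by $\sigma\{\Lambda(\theta_0)-5\tau\omega\Lambda\}$. Taking the supremum over $\theta_0$ proves the first claim.

For the second, choose $\theta_0$ with $\Lambda(\theta_0)\ge\Lambda/2$. The Paley–Zygmund and Markov inequalities give
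$$\mathbb P(Y_0\ge\Lambda/4)\ge\frac1{4+2\pi}>0.097,\qquad\mathbb P(Y_1>\Lambda/8)\le0.04,\qquad\mathbb P(T>1)<0.001.$$
With probability at least $1/20$, the right side of Eq. (A2) is therefore at least $\sigma\Lambda/(8e)$. On that event, at least one of the identically distributed variables $\mathcal L_\pm$ reaches this value. ∎

**Proof of Theorem 1.** The errors of the plug-in and corrected estimators at index $t$ are, respectively,
$$2\theta^TK_t\xi+\xi^TK_t\xi\qquad\text{and}\qquad2\theta^TK_t\xi+(\xi^TK_t\xi-\operatorname{tr}K_t).\tag{A3}$$
Since $g_t\ge1$, Lemma 1 yields
$$R(\tilde\Sigma)\le\Lambda+\mathbb EZ\le(1+2\omega)\Lambda,\qquad R(\hat\Sigma)\le\Lambda+w.\tag{A4}$$

*Proof of statement 1:* Apply Lemma 2 with $\tau=1/(10\omega)$, and use $\omega\le\sqrt2+2\Lambda$:
$$R_*\ge\frac\Lambda{2+20\omega}\ge\frac{\min(1,\Lambda)}{71}.$$
If $\Lambda\le1/5$, Eq. (A4) gives $R_*\le5\Lambda$. Otherwise, use the deterministic estimator $\Sigma(0)$, whose loss is below one. The probability bound follows from the second part of Lemma 2, where $\sigma\Lambda\ge\Lambda/(1+400\omega)\gtrsim\min(1,\Lambda)$.

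*Proof of statement 2:* The upper bound is in Eq. (A4). Put $r=(5\omega)^{2/3}$. The lower bound is trivial if $r\ge1$. Otherwise, take $\tau=(5\omega)^{-1/3}$ in Lemma 2. Since $\sigma\ge1-1/(2\tau^2)$,
$$R_*\ge(1-r/2)(1-r)\Lambda\ge(1-5\omega^{2/3})\Lambda.$$

*Proof of statement 3:* The upper bounds follow from Eqs. (A1) and (A4), together with $w\le\beta+2\Lambda\omega$. Taking $\theta=0$ gives $R(\hat\Sigma)\ge w\ge\beta$. In Eq. (A3), the linear term is odd in $\xi$ and the quadratic term is even. Averaging the losses at $\xi$ and $-\xi$ therefore shows that the risk at $\theta$ is at least $\Lambda(\theta)$.

*Proof of statement 4:* Sufficiency follows from statements 2 and 3 and Markov's inequality. The probability bound in statement 1 makes $\Lambda\to0$ necessary for any estimator. Finally, $\mathcal L(\hat\Sigma,0)\ge\beta-Z$, and $\mathbb EZ\to0$ when $\Lambda\to0$. Thus $\beta\to0$ is also necessary for the plug-in estimator. ∎

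## Appendix B: Evaluation of the rates

Three standard facts are used [12, 13].

- For $n$ centered Gaussian variables of variance at most $v$, the expected maximum modulus is at most $\sqrt{2v\log(2n)}$. It is $\asymp\sqrt{v\log(2n)}$ if they are independent with variance $v$.
- If $n$ jointly Gaussian centered variables have pairwise $L^2$ distances at least $\varepsilon$, their expected maximum is $\gtrsim\varepsilon\sqrt{\log n}$ (Sudakov's inequality).
- The unit sphere of $\mathbb R^k$ has a $1/4$-net of at most $9^k$ points, on which $\max|v^TXv|\ge\|X\|_{\rm op}/2$ for every symmetric $X$. It also contains at least $e^{ck}$ points at mutual distances at least $1/2$, for an absolute $c>0$.

One observation gives several of the lower bounds. Suppose that each of $B'$ bands has an index $t$ with $\|K_t\|_{\rm op}\ge v$. In each such band, choose $\theta$ along a leading eigenvector of $K_t$, scaled so that $\theta^TK_t\theta=1$. The corresponding variables $2\theta^TK_t\xi/g_t(\theta)$ are independent and have variances $\|K_t\|_{\rm op}$. Hence
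$$\Lambda\gtrsim\sqrt{v\log(2B')}.\tag{B1}$$

**Proof of Theorem 2.**

*Proof of statement 1:* Since $\|K_t\|_{\rm op}\ge\operatorname{tr}K_t/(2d)$, the lower bound follows from Eq. (B1) with $B'=1$.

For fixed $\theta$, the variable $2\theta^TK_t\xi/g_t(\theta)$ has variance
$$\frac{4\theta^TK_t^2\theta}{g_t(\theta)^2}\le\|K_t\|_{\rm op}\le\beta.$$
For fixed $b,s$, its largest modulus over $u$ is the operator norm of a symmetric $L\times L$ Gaussian matrix, as the substitution $u\propto\Sigma_{b,s}^{-1/2}v$ shows. The net bound gives
$$\Lambda\le2\sqrt{2\beta\log(2\cdot9^LBS)}.$$
Alternatively, Eq. (A1) and Gaussian concentration give
$$\Lambda\le\sqrt\beta\,\mathbb E\max_b|\xi_b|\le\sqrt\beta\big(\sqrt{2d}+\sqrt{2\log B}\big),$$
where $\xi_b$ is the part of $\xi$ in band $b$. Use the first bound when $\log S\le d$ and the second otherwise.

*Proof of statement 3:* Multiplying the maps by $D_b^{-1/2}$ only rescales the coordinates of $u$, and so preserves $\Lambda$ and $\beta$. Assume therefore that $D_b=I$. Then $I/S\preceq V_b\preceq\kappa I/S$, which gives $\beta\le2\kappa/S$.

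Since $\operatorname{tr}(Q_uC_{b,s}Q_uC_{b,s})\ge\operatorname{tr}Q_u^2$,
$$W(\xi)\le2\kappa\max_b\sup_{u\ne0}\frac{|Q_u\delta_b|^2}{\operatorname{tr}Q_u^2}=2\kappa\max_{b,\ell}\frac{|P_\ell\delta_b|^2}{2\ell+1}.$$
The variable $(S/\kappa)|P_\ell\delta_b|^2$ is stochastically dominated by a unit-scale gamma variable $G_k$ of shape $k=2\ell+1$. Chernoff's bound gives $\mathbb P(G_k>kr)\le(2e^{-r/2})^k$. For $r\ge4$, the sum of these bounds over $b$ and $\ell$ is at most $16Be^{-3r/2}$. Integrating yields $w\lesssim\kappa^2\log(2B)/S$, and Eq. (A1) gives the upper bound.

For the lower bound, take $Q_u$ proportional to $P_1$ in every band. Then $K_t$ has rank at most six. Since $V_b\succeq C_{b,s}/(\kappa S)$, its trace is at least $2/(\kappa S)$. Apply Eq. (B1) with $v=1/(3\kappa S)$ and $B'=B$.

*Proof of statement 2:* The upper bound follows from statement 1 and Theorem 1. For the lower bound, it suffices to attain each of the three terms of $J$ with a separate design.

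The design $\Gamma_{b,s}=I$ has $h=1/S$ and, by statement 3, $\Lambda\gtrsim\sqrt{\log(2B)/S}$. This handles the term $\log B$. It also settles the cases $L\le3$ and $S\le3$. Assume now that $L,S\ge4$, and drop the band index.

Give $\lceil S/2\rceil$ segments the covariance $I$, and give the others
$$C_s=I+\alpha v_sv_s^\dagger,\qquad\alpha>0.$$
Then $I/S\preceq V\preceq2I/S$, so $h\le2/S$. As $\alpha\to\infty$, $V$ converges to a matrix $V_\infty\succeq I/S$.

Suppose there are a unit vector $a$ and a finite $1/2$-separated set $\mathcal P$ of unit vectors orthogonal to $a$ with the following property. For every $p\in\mathcal P$, some $s$ and $u$ satisfy
$$Q_uv_s=a+p,\qquad v_s^\dagger Q_uv_s=0.\tag{B2}$$
With $q=a+p$, the corresponding ratio in Eq. (5) equals
$$\frac{4|\operatorname{Re}(a^\dagger Q_u^2\delta+\alpha q^\dagger\delta)|}{\operatorname{tr}Q_u^2+2|Q_ua|^2+6\alpha}.$$
Represent $\delta$ as $V^{1/2}$ times a fixed standard complex Gaussian vector. The ratio then tends to $\frac23|\operatorname{Re}q^\dagger\delta_\infty|$, where $\delta_\infty\sim\mathcal{CN}(0,V_\infty)$. For distinct $p,p'\in\mathcal P$, the variance of $\operatorname{Re}(p-p')^\dagger\delta_\infty$ is at least $1/(8S)$. Fatou's lemma and Sudakov's inequality give
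$$\liminf_{\alpha\to\infty}\Lambda\gtrsim\sqrt{\log|\mathcal P|/S}.$$

It remains to arrange Eq. (B2). Let $e_\ell$ be a unit vector in the range of $P_\ell$.

For the term $L$, take $v_s=\sum_\ell e_\ell$ and $a=(e_1-e_2)/\sqrt2$. Choose $\mathcal P$ in the $(L-3)$-dimensional space of real combinations of $e_3,\dots,e_L$ whose coefficients sum to zero, with $\log|\mathcal P|\gtrsim L$. If $a+p=\sum_\ell c_\ell e_\ell$, then $Q_u=\sum_\ell c_\ell P_\ell$ satisfies Eq. (B2).

For the last term, take $a=e_1$ and $Q_u=2P_1-I$. The range of $I-P_1$ has real dimension $2(d-3)\ge d$. Choose $\mathcal P$ there with $|\mathcal P|\le\lfloor S/2\rfloor$ and $\log|\mathcal P|\gtrsim\min(\log S,d)$. Assign to each $p$ a segment with $v_s=e_1-p$. Eq. (B2) again holds.

Taking $\alpha$ large but finite and applying Theorem 1 completes the lower bound.

*Proof of statement 4:* The quadratic forms in $u$ that define $\beta$ and $\Lambda$ are now diagonal, so only coordinate vectors $u$ need be considered. Fix $b,\ell$, and write $k=2\ell+1$, $\gamma=\gamma_{b,s,\ell}$, $\gamma_+=\sum_s\gamma_{b,s,\ell}$, and $r=|P_\ell a_b|$.

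The relative bias is $2\gamma/\gamma_+$. The ratio in Eq. (5) is
$$\frac{4r}{k/\gamma+2r^2}\,\frac{|z_{b,\ell}|}{\sqrt{2\gamma_+}}\le\sqrt{\frac\gamma{k\gamma_+}}\,|z_{b,\ell}|,$$
where the $z_{b,\ell}$ are independent standard normal variables that do not depend on $s$. Equality holds when $2r^2=k/\gamma$. This can be arranged for the largest $\gamma$, simultaneously for all $b,\ell$. ∎

## Appendix C: Partial sums of the sphered errors

The proof of Theorem 3 rests on a perturbation bound that is free of condition numbers, and on a maximal inequality. The Frobenius norm is denoted by $\|\cdot\|_F$.

**Lemma 3.** *Fix $b,s$ and omit these indices. Let $\delta$ be a random vector with $\mathbb E\delta\delta^\dagger\preceq h_0C$. Put $\Sigma=\Sigma(a)$, $\hat\Sigma=\Sigma(a+\delta)$, and $F=\hat\Sigma^{-1/2}\Sigma^{1/2}-I$. Then $\mathbb E\|F\|_F^2\le8Lh_0$.*

*Proof.* Set $X=\hat\Sigma^{-1/2}(\hat\Sigma-\Sigma)\Sigma^{-1/2}$. Let $(\lambda_j,v_j)$ and $(\hat\lambda_i,\hat v_i)$ be orthonormal eigensystems of $\Sigma$ and $\hat\Sigma$. With $r=(\lambda_j/\hat\lambda_i)^{1/2}$,
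$$\hat v_i^TFv_j=(r-1)\hat v_i^Tv_j,\qquad\hat v_i^TXv_j=(r^{-1}-r)\hat v_i^Tv_j.$$
Since $|r-1|\le|r-r^{-1}|$, it follows that $\|F\|_F\le\|X\|_F$.

By listing real and imaginary parts, regard
$$G:u\mapsto\big(C^{1/2}Q_uC^{1/2},\ \sqrt2\,C^{1/2}Q_ua\big)$$
as a real matrix, so that $\Sigma=G^TG$. Define $\hat G$ in the same way from $a+\delta$, and let $H=\hat G-G$. Then
$$X=(\hat G\hat\Sigma^{-1/2})^TH\Sigma^{-1/2}+(H\hat\Sigma^{-1/2})^TG\Sigma^{-1/2}.$$
The matrices $G\Sigma^{-1/2}$ and $\hat G\hat\Sigma^{-1/2}$ are isometries, and $\Sigma,\hat\Sigma\succeq\Sigma(0)$. Therefore
$$\|X\|_F^2\le4\operatorname{tr}\{\Sigma(0)^{-1}H^TH\}.$$
Finally, $\mathbb E|Hu|^2=2\,\mathbb E\,\delta^\dagger Q_uCQ_u\delta\le2h_0\,u^T\Sigma(0)u$, which gives the claim. ∎

**Lemma 4.** *Let $U_j\in\mathbb R^L$ be independent centered vectors with identity covariance, jointly independent of the random matrices $(F_j)$. The largest absolute partial sum of the coordinates of the stacked vector $(F_jU_j)_j$ has expectation at most $3(L\sum_j\mathbb E\|F_j\|_F^2)^{1/2}$.*

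*Proof.* Condition on the $F_j$, and put $v=L\sum_j\|F_j\|_F^2$. The sums over complete blocks form a martingale with final variance at most $v$. By Doob's inequality, their largest modulus has expectation at most $2\sqrt v$. An incomplete block adds at most $\sqrt L\max_j|F_jU_j|$, whose expectation is at most $\sqrt v$. Jensen's inequality finishes the proof. ∎

**Proof of Theorem 3.** In each block, $\check\epsilon_{b,s}-\epsilon_{b,s}=F_{b,s}\epsilon_{b,s}$, with $F_{b,s}$ as in Lemma 3.

*Proof of statement 1:* The Gaussian vectors $x_{b,s}-\hat a_b$ are jointly independent of $\delta=(\delta_b)_b$, since their covariance with $\delta_b$ is $V_b-V_b=0$. Let $\delta'$ be a copy of $\delta$ independent of all the data, and set
$$x'_{b,s}=x_{b,s}-\delta_b+\delta_b'.$$
The family $(x'_{b,s})$ has the same law as $(x_{b,s})$ and is independent of $\delta$. Its exactly sphered errors $\epsilon'_{b,s}$ are therefore independent of the $F_{b,s}$. By Lemmas 3 and 4, the terms $F_{b,s}\epsilon'_{b,s}$ contribute at most $3\sqrt{8L\bar h}$ to $\mathbb EM_N$.

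For the remainder, fix $b,s$ and omit them from the matrices and vectors. The cross-covariance of $x'$ and $x$ is $C-V\succeq(1-h_{b,s})C$. Wick's formula gives
$$\begin{aligned}\operatorname{Cov}(u^T\hat A,u^T\hat A')&=\operatorname{tr}\{Q_u(C-V)Q_u(C-V)\}+2a^\dagger Q_u(C-V)Q_ua\\&\ge(1-h_{b,s})^2\,u^T\Sigma u.\end{aligned}$$
Taking $u$ to be each column of $\Sigma^{-1/2}$ in turn shows that $\mathbb E|\epsilon_{b,s}-\epsilon'_{b,s}|^2\le4Lh_{b,s}$. By Cauchy–Schwarz, the terms $F_{b,s}(\epsilon_{b,s}-\epsilon'_{b,s})$ contribute at most
$$\frac1{\sqrt N}\sum_{b,s}\sqrt L\sqrt{8Lh_{b,s}}\sqrt{4Lh_{b,s}}=\sqrt{32}\,L\bar h\sqrt{BS}.$$
This proves the first inequality. The second follows from $\bar h\le d/S$.

*Proof of statement 2:* Uniform consistency follows from Theorem 1 and statement 3 of Theorem 2. In one band, write $n_s=x_s-a$, so that $\delta=S^{-1}\sum_sn_s$. The sum of $\check\epsilon-\epsilon$ over that band is $Y=\{\phi(a+\delta)-\phi(a)\}U$, where
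$$\phi(a)=(3+2|a|^2)^{-1/2},\qquad U=\sum_s\big(|n_s|^2-3+2\operatorname{Re}a^\dagger n_s\big).$$
The first two derivatives of $\phi$ are bounded. Since $\mathbb E|\delta|^4=O(S^{-2})$ and $\mathbb EU^4=O(S^2)$, one has $\mathbb EY^2=O(1)$. Furthermore,
$$\mathbb E(U\mid\delta)=2S\operatorname{Re}a^\dagger\delta+S|\delta|^2-3,\qquad\phi(a+\delta)-\phi(a)=-\tfrac2{27}\operatorname{Re}a^\dagger\delta+O(|\delta|^2).$$
As $\mathbb E(\operatorname{Re}a^\dagger\delta)^2=3/(2S)$, it follows that $\mathbb EY=-2/9+O(S^{-1/2})$. The sum over the $B$ independent bands, divided by $\sqrt{BS}$, thus has mean tending to $-\frac29\sqrt\varrho$ and variance $O(1/S)$.

*Proof of statement 3:* Within either group, the errors are independent of the matrices $F_{b,s}$, which are computed from the other group. Let $H_1$ and $H_2$ be the sums of the modified leverages over the two groups, so that $H_1+H_2=BS\bar h'$. Applying Lemmas 3 and 4 to each group gives
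$$\mathbb EM_N\le\frac{3\sqrt8\,L(\sqrt{H_1}+\sqrt{H_2})}{\sqrt{LBS}}\le12\sqrt{L\bar h'}.\qquad∎$$
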